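# Realizing Blackwell Optimality from Samples at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Blackwell optimal policy is optimal for every discount factor above a threshold $\gamma^*$. This threshold is unknown to a learner and is discontinuous in the model. We show that the learner does not need it. Given $O(N)$ samples from each state-action pair of any finite MDP, and no other knowledge, a polynomial-time algorithm returns one policy whose regret is
$$\tilde O\Big(\tfrac1{1-\gamma}\sqrt{\min\{\tfrac1{1-\gamma},H\}/N}\Big)$$
at all $\gamma\in[\gamma^*,1)$ simultaneously, where $H$ bounds the span of the optimal values. Up to logarithms this is the minimax rate at each $\gamma$, even for a learner that is told both $\gamma$ and $\gamma^*$. The policy is deterministic and changes its decision rule $O(\log N)$ times. A second algorithm returns a stationary, exactly Blackwell optimal policy, with a sample size that is optimal in terms of policy gaps up to logarithms.

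## 1 Introduction

How many samples does it take to act well at every sufficiently long horizon at once? How much is lost by not knowing where "sufficiently long" begins? Denis [7] introduced *Blackwell regret*, the loss against a Blackwell optimal policy at a discount factor $\gamma\ge\gamma^*$, and gave reasons to expect that it is hard to control. A fixed discount factor may be myopic, policy gaps vanish near $\gamma^*$, and a nearly optimal policy at $\gamma^*$ may have poor gain. Boone and Tuynman [6] later showed that a learner can certify Blackwell optimality only when the Bellman optimal policy is unique. This excludes exactly the ties that Blackwell optimality is meant to break.

We prove that these obstacles carry no statistical price beyond logarithms (Theorem 1 and Proposition 2). In particular, $\tilde O(SAH/\epsilon^2)$ samples give normalized regret $\epsilon$ at every $\gamma\ge\gamma^*$, which is the optimal sample size for $\epsilon$-gain optimality alone [18]. We assume no gap, uniqueness or mixing condition. We then use policy gaps to bound the cost of exact Blackwell optimality (Theorem 9).

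Neither algorithm selects a discount factor. Both compare actions across many discount factors, and both use the fact that one policy is optimal on all of $[\gamma^*,1)$. Proofs are in the Appendix.

## 2 Background

### 2.1 Markov Decision Process

The MDP has $S$ states and $A$ actions. A *sample* from $(s,a)$ is a pair $x=(R,s')$, where $R\in[0,1]$ has mean $r(s,a)$ and $s'$ has law $P_{s,a}$. A *batch* consists of $N$ independent samples from each pair, and different batches are independent. A *Markov* policy may depend on the state and the time. A *stationary* policy is a map from states to actions.

### 2.2 Notation

We index discount factors by the horizon $\tau=1/(1-\gamma)\ge1$. The discounted value of $\pi$ is $V^\pi_\tau$, and the optimal value is $V_\tau$. The action gap is
$$\Delta_\tau(s,a)=V_\tau(s)-r(s,a)-\gamma P_{s,a}V_\tau\ \ge 0 .$$
We write $\|\cdot\|$ for the maximum norm and $\operatorname{sp}(V)=\max V-\min V$. Put
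$$H=\max\{1,\ \sup_\tau\operatorname{sp}(V_\tau)\}\in[1,\infty].$$
The supremum is at most the diameter. In a weakly communicating MDP it is also at most twice the span of the optimal bias [17].

Fix $\delta\in(0,1)$ and let $L=C_0\log(2SAN/\delta)$, with $C_0$ a large absolute constant. The letter $C$ denotes absolute constants that may change from line to line. Numbered constants are fixed and at least $1$.

### 2.3 Blackwell Optimality

There is a stationary policy $\beta$ that is optimal for all $\gamma$ near $1$ [4]. It is $n$-discount optimal for every $n$ [16]. Let $\gamma^*$ be the least $\gamma\ge0$ such that $\beta$ is optimal on $[\gamma,1)$, and let $\tau^*=1/(1-\gamma^*)$. Values are rational functions of $\gamma$, so $\gamma^*$ does not depend on the choice of $\beta$.

The Blackwell regret of [7] is an average of $V^\beta_\tau-V^\pi_\tau$ over initial states, at one horizon $\tau\ge\tau^*$. We bound this difference at every state and every such horizon.

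## 3 Motivation for Using Many Discount Factors

The following illustration is not used in the proofs. There are two states, $u$ and $v$. Staying at $u$ pays a Bernoulli reward of mean $\frac12+y$, and staying at $v$ pays one of mean $\frac12$. Moving from $u$ to $v$ pays $\frac12+z$, and moving back pays $0$. Here $H=1$.

Suppose we solve the empirical MDP at one horizon $\tau$.

- If $y$ is a small multiple of $1/\tau$, the solution tends to stay at $v$. It loses order $1/\tau$ in gain.
- If $y=0$ and $z>0$ is a small multiple of $\min\{1,\tau/\sqrt N\}$, then $\gamma^*=0$. With constant probability, sampling noise makes the solution stay at $u$. It loses $z$ at short horizons.

For every $\tau$, one of these losses has order at least $N^{-1/4}$. Theorem 1 gives $\tilde O(N^{-1/2})$ in both cases.

## 4 Blackwell Regret Without Oracle Knowledge

**Theorem 1.** *There is an algorithm that takes three batches and $\delta$, runs in time polynomial in $S,A,N$, and returns a deterministic Markov policy $\hat\pi$ that changes its decision rule at most $\log_2N$ times. In every finite MDP, with probability at least $1-\delta$,*
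$$\|V^\beta_\tau-V^{\hat\pi}_\tau\|\ \le\ CL^5\,\tau\sqrt{\frac{\min\{\tau,H\}}{N}}\qquad\text{for all }\tau\ge\tau^* .$$

The algorithm is given neither $\gamma^*$ nor $H$. Dividing by $\tau$ and letting $\tau\to\infty$ shows that the gain of $\hat\pi$ is within $CL^5\sqrt{H/N}$ of optimal.

A standard two-point argument, as in [3], shows that oracle knowledge would not improve the rate.

**Proposition 2.** *Let $4\le h\le\min\{\tau,N\}$. There are two MDPs, both with $\gamma^*=0$ and $H\le h$, with the following property. Any algorithm that maps a batch to a possibly randomized Markov policy $\pi$ has, in one of them and with probability at least $1/4$,*
$$\|V^\beta_\tau-V^\pi_\tau\|\ge\tfrac{\tau}{80}\sqrt{h/N}.$$

## 5 Realizing the Bound

Action gaps are nonnegative. A weighted sum of gaps at many horizons is therefore a single cost, and a policy can make it small only by making every term small. On horizons above $\tau^*$, the policy $\beta$ has cost zero.

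Individual gaps cannot be estimated accurately enough to use this directly. However, their errors nearly telescope along trajectories, so the cost can still be minimized. We start with three facts about horizons.

**Lemma 3.** *Let $T\ge1$.*

*(a) If $\pi$ is stationary and $\tau\ge T$, all entries of $V^\pi_\tau/\tau$ lie in $[\min V^\pi_T/T,\ \max V^\pi_T/T]$. The same holds for the optimal values.*

*(b) For every policy $\pi$, state $s$ and horizon $\tau$,*
$$V_\tau(s)-V^\pi_\tau(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\Delta_\tau(s_t,a_t)\le\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\Delta_T(s_t,a_t)+\Big(1+\frac\tau T\Big)\operatorname{sp}(V_T).$$

*(c) Let $\mu$ be stationary and optimal at $T$, and let $h\ge\max\{1,\operatorname{sp}(V_T)\}$. Let $\sigma^2(s)$ be the variance of $R+(1-1/T)V_T(s')$ at $(s,\mu(s))$. For every $\tau$,*
$$\|(I-\gamma P_\mu)^{-1}\sigma^2\|\le2h^2+5h\tau .$$

### 5.1 A Cautious Planner

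Fix a batch and $\Theta>0$. For a function $Y$ of a sample, put
$$\operatorname{Ent}_{s,a}(Y)=-\Theta\log\Big(\frac1N\sum_{i=1}^Ne^{-Y(x_i)/\Theta}\Big),$$
where $x_1,\dots,x_N$ are the samples from $(s,a)$. Given a reward function $g(s,a,x)$, the procedure $\mathrm{Plan}(g,\tau,\Theta)$ returns the solution of
$$W(s)=\operatorname{clip}_{[-\Theta,\Theta]}\ \max_a\operatorname{Ent}_{s,a}\big(g(s,a,x)+\gamma W(s')\big)\tag{1}$$
and a maximizing stationary policy $\pi$. The action sets may be restricted.

The right side of (1) is a monotone $\gamma$-contraction. We analyze its exact fixed point. We always have $\tau\le N$, so $O(N\log N)$ iterations reach accuracy $\Theta/N^2$, which affects only constants.

**Lemma 4.** *Let $g$, an allowed stationary policy $\mu$ and a vector $U$ be independent of the batch, with $|g|\le\Theta$ and $\|U\|\le\Theta/2$. For a sample from $(s,\mu(s))$ put $Y_s=g(s,\mu(s),x)+\gamma U(s')$, and let*
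$$e(s)=|\mathbb EY_s-U(s)|+\frac{\operatorname{Var}Y_s}{\Theta},\qquad d=\|(I-\gamma P_\mu)^{-1}e\|+\frac{\tau L\Theta}N .$$
*With probability at least $1-8SANe^{-L}$, both of the following hold.*

*(a) If $\min W>-\Theta$, the true discounted value of $g$ under $\pi$ is at least $W-C\tau L\Theta/N$.*

*(b) $W\ge U-Cd$.*

**Corollary 5.** *Let $g=R$, $\Theta\ge2\tau$ and $\max\{1,\operatorname{sp}(V_\tau)\}\le h\le\tau$. Put $\eta=C_1\tau(h/\Theta+L\Theta/N)$. With the same probability, $W\le V^\pi_\tau+\eta$. If some policy optimal at $\tau$ is allowed, then also $\|W-V_\tau\|\le\eta$.*

We call the planner polynomially many times. The choice of $C_0$ makes all these events hold together with probability at least $1-\delta$, each batch being analyzed conditionally on the earlier ones. We work on this event from now on.

### 5.2 Selecting the Longest Horizon

Let $\kappa\ge32C_1^2$ be an absolute constant, fixed in Lemma 7, and put $b(\tau)=\kappa L\tau^2/N$. We assume $N>4\kappa L$, since otherwise our bounds are trivial.

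On the first batch, run $\mathrm{Plan}(R,\tau,16C_1\tau)$ for each power of two $\tau\le N$, and put $\hat h_\tau=\max\{1,\operatorname{sp}(W)\}$. Let $T=2^K$ be the least of these horizons such that $\hat h_\tau\le4b(T)$ for all powers of two $\tau\le T$. If there is none, return any policy. Define
$$\hat H=16b(T),\qquad h(\tau)=\min\{\tau,\hat H\},\qquad\varepsilon(\tau)=\sqrt{h(\tau)/N}.$$

**Lemma 6.** *The horizon $T$ exists, and $\hat H\le24H$ and $\kappa LT\le N$. For all $\tau\le T$ we have $\max\{1,\operatorname{sp}(V_\tau)\}\le h(\tau)$. Moreover, $\operatorname{sp}(V_T)/T\le4\sqrt{\kappa L}\,\varepsilon(T)$.*

For $\tau\le T$, let $\hat V_\tau$ be the output of $\mathrm{Plan}(R,\tau,2N\varepsilon(\tau))$ on the second batch. Since $T\le N$ and $T^2\le N\hat H$, we have $N\varepsilon(\tau)\ge\tau$. Corollary 5 then gives, with $C_2=3C_1$ and at every horizon that we use,
$$\|\hat V_\tau-V_\tau\|\le C_2L\,\tau\varepsilon(\tau).\tag{2}$$

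### 5.3 Pooling the Gaps

Put $m=\lceil2\log_2N\rceil+4$ and $M=8m^2$. Let $\tau_1<\dots<\tau_J=T$ be the numbers $T(1+1/M)^{-\ell}$, $\ell=0,1,\dots$, that are at least $1$. Then $J\le CL^3$. Write $\gamma_j=1-1/\tau_j$.

For $0\le k\le K$ and $1\le i\le J$, define weights and rewards
$$w_k(\tau)=\frac{\min\{1,2^k/\tau\}}{\varepsilon(\tau)},\qquad g_{k,i}(s,a,x)=\frac1J\sum_{j\ge i}w_k(\tau_j)\big(R+\gamma_j\hat V_{\tau_j}(s')-\hat V_{\tau_j}(s)\big).$$

The algorithm of Theorem 1 finishes as follows.

1. On the third batch, run $\mathrm{Plan}(g_{k,i},2^k,4C_2N)$ for every $k$ and $i$. Accept $(k,i)$ if $\min W\ge-C_3L2^k$.
2. For each $k$, let $i_k$ be the least accepted $i$, or $J$ if there is none. Let $\pi_k$ be the policy returned for $(k,i_k)$.
3. The policy $\hat\pi$ plays $\pi_k$ for $2^k$ steps, for $k=0,\dots,K-1$ in turn, and then plays $\pi_K$ forever.

The true cost behind $\pi_k$ is
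$$c_k=\frac1J\sum_{j\ge i_k}w_k(\tau_j)\Delta_{\tau_j}\ \ge0 .$$

**Lemma 7.** *For suitable absolute constants $C_3$ and $\kappa$, the following holds for every $k$. Every $j$ with $\tau_j\ge\tau^*$ satisfies $j\ge i_k$. From every state, the expected sum of $c_k$ over $2^k$ steps of $\pi_k$ is at most $CL2^k$.*

The horizon $\tau_{i_k}$ may lie far below $\tau^*$, so it is not an estimate of $\tau^*$. The extra terms do no harm because they are nonnegative. Finally, the grid controls the horizons between its points.

**Lemma 8.** *If $\tau^*\le\tau\le T/2$, then for every $(s,a)$,*
$$\Delta_\tau(s,a)\le2\max_{j:\ \tau\le\tau_j\le2\tau}\Delta_{\tau_j}(s,a)+3/N .$$

### 5.4 Policy Gaps and Exact Blackwell Optimality

Following [7], consider the loss from committing to action $a$ at state $s$:
$$G_\tau(s,a)=V_\tau(s)-\max\{V^\pi_\tau(s):\ \pi\text{ stationary},\ \pi(s)=a\}\ \ge\ \Delta_\tau(s,a).$$
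Call $(s,a)$ a *Blackwell pair* if $\Delta_\tau(s,a)=0$ for all $\tau\ge\tau^*$. A policy that uses only Blackwell pairs is Blackwell optimal. Define
$$N^*=\max_{(s,a)\text{ not Blackwell}}\ \ \inf_{\tau\ge\tau^*}\ \frac{\tau^2\min\{\tau,H\}}{G_\tau(s,a)^2},$$
with $N^*=0$ if every pair is Blackwell. This number is finite in every finite MDP. It measures each action at the horizon where its inferiority is easiest to detect, so gaps that vanish at $\gamma^*$ are harmless.

Compute $T$ as in Section 5.2 and fix $T'\in[1,T]$. Use the grid of discount factors $1-1/T'-\ell/N^3\ge0$, for $\ell=0,1,\dots$. Compute $\hat V^{s,a}_\tau$ in the same way as $\hat V_\tau$, but allow only action $a$ at $s$. Say that $(s,a)$ *passes* at $\tau$ if
$$\hat V^{s,a}_\tau(s)\ge\hat V_\tau(s)-2C_2L\tau\varepsilon(\tau).$$
At each state, let $\tilde\pi$ choose an action that passes at the longest run of consecutive grid points, starting at $T'$ and going down.

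**Theorem 9.** *Take $T'=T$. In every finite MDP, if $N\ge CL^2N^*$, then $\tilde\pi$ is Blackwell optimal with probability at least $1-\delta$. No algorithm achieves this on all MDPs, for $\delta<1/4$, from one batch of size $N\ge N^*/1600$.*

With $\delta=N^{-2}$, the Borel–Cantelli lemma shows that almost surely $\tilde\pi$ is Blackwell optimal for all large $N$. The same rule also gives a stationary policy with a gap-free guarantee, at a slower rate than Theorem 1.

**Corollary 10.** *Take $T'=\sqrt T$. With probability at least $1-\delta$,*
$$\|V^\beta_\tau-V^{\tilde\pi}_\tau\|\le CL\,\tau\,(H^3/N)^{1/4}\qquad\text{for all }\tau\ge\tau^* .$$

## 6 Discussion and Related Work

Grand-Clément and Petrik [12] bound the Blackwell threshold in terms of the bit size of a known model, and sharper bounds appear in [11, 2]. These results reduce Blackwell optimality to the exact solution of one discounted problem whose horizon may be exponentially long. Our algorithms use noisy solutions at horizons $O(\sqrt{NH})$.

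The closest work on learning is by Boone and Gaujal [5] and Boone and Tuynman [6]. The latter give consistent algorithms of every order for communicating MDPs, and characterize when they can stop. Their idea of keeping statistically tied actions for a finer comparison also underlies Section 5.4. They compare Laurent coefficients, whereas we compare shorter horizons. Theorem 9 is consistent with their impossibility result because it provides no stopping rule. We know of no earlier minimax rate for Blackwell regret.

For a single given discount factor, the rate in Theorem 1 is due to Azar, Munos and Kappen [3] and, with the span, to Zurek and Chen [18]. What is new is that one policy attains it on the whole unknown interval $[\gamma^*,1)$.

Several ingredients come from earlier work. Section 5.2 adapts the horizon calibration of [19], and Lemma 3(c) is a total-variance bound in the style of [3, 18]. The planner combines exponential utility [13] with the leave-one-out argument of [1], as applied to pessimistic values in [14]. The telescoping in Lemma 7 is potential-based shaping [15], and Lemma 8 uses a classical grid argument [8]. Combinations of discount factors have been studied as objectives [10] and as auxiliary tasks [9].

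Our results require samples from every state-action pair, and we have not optimized the logarithms. The policy of Theorem 1 also uses a clock. Whether a stationary policy can attain the same rate without a gap condition remains open.

## 8 Appendix

**Proof of Theorem 1.** We use Lemmas 3 and 6–8, which are proved below.

Let $\tau^*\le\tau\le T/2$. If $\tau\le\tau_j\le2\tau$, then $w_k(\tau)\le3w_k(\tau_j)$, and $j\ge i_k$ by Lemma 7. Also $w_k(\tau)\le\sqrt N$. Lemma 8 therefore gives
$$w_k(\tau)\Delta_\tau\le6Jc_k+3 .$$
This also holds for $\tau=T=\tau_J$, whatever the value of $\tau^*$.

Fix any of these horizons $\tau$. By Lemma 7, the expected sum of $\Delta_\tau$ over $2^k$ steps of $\pi_k$, from any state, is at most
$$CJL\,2^k/w_k(\tau)=CJL\,\varepsilon(\tau)\max\{2^k,\tau\}.$$
Cut time into blocks of lengths $1,2,\dots,T/2,T,T,\dots$. The blocks meeting the first $n$ steps have total length at most $2n$, and at most $K$ of them are shorter than $\tau$. Hence
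$$\mathbb E^{\hat\pi}_s\sum_{t<n}\Delta_\tau(s_t,a_t)\le CJL\,\varepsilon(\tau)(2n+K\tau).$$
Average this over a geometric $n\ge1$ of mean $\tau'$. For every $\tau'\ge1$ we get
$$\mathbb E^{\hat\pi}_s\sum_{t\ge0}(1-1/\tau')^t\Delta_\tau(s_t,a_t)\le CJL\,\varepsilon(\tau)(2\tau'+K\tau).\tag{3}$$

Now consider the regret at a horizon $\tau'\ge\tau^*$. Recall that $J\le CL^3$ and $K\le CL$.

- If $\tau'\le T/2$, use (3) with $\tau=\tau'$ and the equality in Lemma 3(b). The regret is at most $CL^5\tau'\varepsilon(\tau')$.
- If $\tau'>T/2$, use (3) with $\tau=T$ and the inequality in Lemma 3(b). The regret is at most $CL^5\tau'\varepsilon(T)+3\tau'\operatorname{sp}(V_T)/T$. By Lemma 6 and $\varepsilon(T)\le\sqrt2\,\varepsilon(\tau')$, this is again at most $CL^5\tau'\varepsilon(\tau')$.

The bound $\hat H\le24H$ completes the proof. ∎

**Proof of Proposition 2.** The states are $0$ and $1$, and the reward equals the current state. Put $p=1/h$ and $\alpha=\frac18\sqrt{h/N}$. State $0$ moves to $1$ with probability $p$. State $1$ has two actions, which move to $0$ with probabilities $p(1-\alpha)$ and $p(1+\alpha)$. The two MDPs differ by exchanging these actions.

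The action that leaves less often is optimal for every $\gamma$, so $\gamma^*=0$. Moreover,
$$V_\tau(1)-V_\tau(0)=\frac1{1-\gamma+\gamma p(2-\alpha)} .$$
This is always at most $h$. It is at least $h/3$ when $\tau\ge h$, and the other action then has gap at least $\gamma\cdot2\alpha p\cdot h/3\ge\alpha/2$.

Start at state $1$. Under any policy, $\Pr(s_{t+1}=1)\ge p+(1-5p/2)\Pr(s_t=1)$, so $\Pr(s_t=1)\ge2/5$ for all $t$. By Lemma 3(b), the regrets of a fixed Markov policy in the two MDPs sum to at least $\alpha\tau/5$. No output therefore has regret below $\alpha\tau/10$ in both.

The relative entropy between the two laws of the batch is at most
$$2N\,\frac{(2\alpha p)^2}{(p/2)(5/8)}=\frac25 .$$
By Pinsker's inequality their total variation distance is less than $1/2$. The algorithm cannot succeed with probability above $3/4$ in both. ∎

**Proof of Lemma 3.** Write $\gamma_T=1-1/T$.

(a) We have $V^\pi_\tau=QV^\pi_T$, where
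$$Q=(I-\gamma P_\pi)^{-1}(I-\gamma_TP_\pi)=I+(\gamma-\gamma_T)P_\pi(I-\gamma P_\pi)^{-1}.$$
This matrix is nonnegative with row sums $\tau/T$. For the optimal values, apply the lower bound to a policy optimal at $T$ and the upper bound to a policy optimal at $\tau$.

(b) The equality follows by telescoping. For any vector $f$ and any policy,
$$\sum_t\gamma^t\,\mathbb E[f(s_t)-f(s_{t+1})]=f(s_0)-(1-\gamma)\sum_t\gamma^t\,\mathbb Ef(s_{t+1}),\tag{4}$$
and the subtracted term lies between $\min f$ and $\max f$. Write
$$r(s,a)=\big(V_T(s)-P_{s,a}V_T\big)+P_{s,a}V_T/T-\Delta_T(s,a).$$
Take discounted sums under an optimal policy and under $\pi$. The first terms differ by at most $\operatorname{sp}(V_T)$, by (4). The second terms differ by at most $\tau\operatorname{sp}(V_T)/T$. Finally use $\Delta_T\ge0$ along the optimal policy.

(c) Let $f=V_T-\min V_T$, which takes values in $[0,h]$. The vector $P_\mu f-f=P_\mu V_T/T-r_\mu$ has entries in $[-1,1]$. Hence
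$$\operatorname{Var}f(s')\le(P_\mu f^2-f^2)(s)+2h,\qquad\text{so}\qquad\sigma^2\le2(P_\mu f^2-f^2)+5h .$$
Apply (4) to $f^2$. ∎

**Proof of Lemma 4.** *A fixed function.* Let $|Y|\le2\Theta$ be independent of the samples from $(s,a)$. We claim that with probability at least $1-2e^{-L}$,
$$\mathbb EY-C_4\frac{\operatorname{Var}Y}\Theta-C_4\frac{L\Theta}N\ \le\ \operatorname{Ent}_{s,a}(Y)\ \le\ \mathbb EY+C_4\frac{L\Theta}N .\tag{5}$$
Put $Z=(Y-\mathbb EY)/\Theta\in[-4,4]$ and $v=\mathbb EZ^2$. By Taylor's theorem, $1+cv\le\mathbb Ee^{-Z}\le1+Cv$ for an absolute $c>0$. Also $\operatorname{Var}e^{-Z}\le Cv$.

Let $q$ be the empirical mean of $e^{-Z}$. Bernstein's inequality gives
$$|q-\mathbb Ee^{-Z}|\le C\big(\sqrt{vL/N}+L/N\big)\le cv+CL/N .$$
Thus $1-CL/N\le q\le1+Cv+CL/N$. Now $\operatorname{Ent}_{s,a}(Y)=\mathbb EY-\Theta\log q$ and $q\ge e^{-4}$. The inequalities $-e^4(1-q)_+\le\log q\le q-1$ give (5).

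*Part (a).* For $u\in[-\Theta,\Theta]$, let $W^{s,u}$ solve (1) at all states other than $s$, with coordinate $s$ held at $u$. This vector is independent of the samples taken at $s$. By contraction, $\|W^{s,u}-W^{s,u'}\|\le|u-u'|$, and $W=W^{s,W(s)}$.

Apply (5) to $g+\gamma W^{s,u}(s')$ for all $(s,a)$ and all $2N+1$ multiples $u$ of $\Theta/N$. Both $\operatorname{Ent}$ and $\mathbb E$ are $1$-Lipschitz in the maximum norm. So for all $(s,a)$,
$$\operatorname{Ent}_{s,a}(g+\gamma W(s'))\le\mathbb E\,g(s,a,x)+\gamma P_{s,a}W+CL\Theta/N .$$
If $W(s)>-\Theta$, the left side is at least $W(s)$ for $a=\pi(s)$. Iterating along $\pi$ proves (a).

*Part (b).* Put $\xi=2C_4(e+L\Theta/N)$, $D=(I-\gamma P_\mu)^{-1}\xi$ and $d'=2C_4d$. Then $0\le D\le d'$. If $d'>\Theta/(18C_4)$, the claim follows from $W\ge-\Theta$. Assume otherwise.

Let $\phi(u)=3u-u^2/d'$. On $[0,d']$ this function is concave, with $\phi(0)=0$, slope in $[1,3]$ and values at most $2d'$. Put $U'=U-\phi(D)$, so that $\|U'\|\le\Theta$. At $(s,\mu(s))$, the variable $Y'=g+\gamma U'(s')$ satisfies
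$$\mathbb EY'=\mathbb EY_s-\gamma\phi(\mathbb ED(s'))+\frac{\gamma\operatorname{Var}D(s')}{d'},\qquad\operatorname{Var}Y'\le2\operatorname{Var}Y_s+18\gamma\operatorname{Var}D(s').$$
Apply the lower bound in (5). The terms in $\operatorname{Var}D(s')$ have a nonnegative sum, so
$$\operatorname{Ent}_{s,\mu(s)}(Y')\ge U(s)-\xi(s)-\gamma\phi(\mathbb ED(s')).$$
By concavity and the lower bound on the slope,
$$\xi(s)+\gamma\phi(\mathbb ED(s'))\le\xi(s)+\phi(\gamma\mathbb ED(s'))\le\phi(D(s)).$$
Hence $U'$ is a subsolution of (1). Monotonicity gives $W\ge U'\ge U-2d'$.

We have used (5) at most $4SAN$ times. ∎

**Proof of Corollary 5.** With $g=R$, the map in (1) preserves nonnegativity. Thus $W\ge0$, and Lemma 4(a) gives the upper bound. For the lower bound, apply Lemma 4(b) with $U=V_\tau$ and $\mu$ optimal at $\tau$. Lemma 3(c) gives $d\le7h\tau/\Theta+\tau L\Theta/N$. ∎

**Proof of Lemma 6.** Let $h_\tau=\max\{1,\operatorname{sp}(V_\tau)\}$, so that $h_\tau\le\min\{\tau,H\}$. For powers of two, Corollary 5 gives
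$$|\hat h_\tau-h_\tau|\le h_\tau/8+b(\tau).$$
The stopping condition therefore holds at every power of two $\tau\le N$ with $b(\tau)\ge\frac38\min\{\tau,H\}$. This includes the largest one, so $T$ exists. The condition fails at $1$, because $b(1)<1/4$. Its failure at $T/2$ gives
$$\hat H=64\,b(T/2)\le24\min\{T/2,H\}.$$
Since $\hat H=16\kappa LT^2/N$, it follows that $\kappa LT\le N$.

The stopping condition at $T$ gives $h_\tau\le6b(T)$ for powers of two $\tau\le T$. By Lemma 3(a), $\operatorname{sp}(V_\tau)/\tau$ is nonincreasing. Hence $h_\tau\le12b(T)\le\hat H$ for all $\tau\le T$. Finally,
$$\operatorname{sp}(V_T)\le\sqrt{h(T)\hat H}=4\sqrt{\kappa L}\,T\varepsilon(T).$$
∎

**Proof of Lemma 7.** Fix $(k,i)$. Write $n=2^k$, $\gamma=1-1/n$, $\Theta=4C_2N$, $w_j=w_k(\tau_j)$ and $E_j=\hat V_{\tau_j}-V_{\tau_j}$. By (2),
$$w_j\|E_j\|\le C_2L\min\{\tau_j,n\},\qquad\text{while}\qquad|\gamma_j-\gamma|\le\frac1{\min\{\tau_j,n\}}.\tag{6}$$
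Define
$$U=-\frac1J\sum_{j\ge i}w_jE_j,\qquad\zeta=\frac1J\sum_{j\ge i}w_j(\gamma_j-\gamma)E_j,\qquad Z_j=R+\gamma_jV_{\tau_j}(s')-V_{\tau_j}(s).$$
By (6), $\|U\|\le C_2Ln$ and $\|\zeta\|\le C_2L$. Direct substitution gives
$$g_{k,i}(s,a,x)+\gamma U(s')-U(s)=\frac1J\sum_{j\ge i}w_jZ_j+\zeta(s'),\qquad\mathbb EZ_j=-\Delta_{\tau_j}(s,a).\tag{7}$$

We check the hypotheses of Lemma 4. We have $|Z_j|\le2h(\tau_j)$, so $w_j|Z_j|\le2\sqrt{Nh(\tau_j)}\le2N$. Together with (6) and $LT\le N$, this gives $|g_{k,i}|\le\Theta$ and $\|U\|\le\Theta/2$. Both $g_{k,i}$ and $U$ are independent of the third batch.

*Acceptance.* Suppose one stationary policy $\mu$ is optimal at all $\tau_j$ with $j\ge i$. Under $\mu$, each $Z_j$ has mean zero. By (7) and the Cauchy–Schwarz inequality,
$$e(s)\le C_2L+\frac{2C_2^2L^2}\Theta+\frac2{J\Theta}\sum_{j\ge i}w_j^2\operatorname{Var}Z_j .$$
By Lemma 3(c), the $\gamma$-discounted sum of $w_j^2\operatorname{Var}Z_j$ along $\mu$ is at most
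$$w_j^2\big(2h(\tau_j)^2+5h(\tau_j)n\big)=N\min\{1,n/\tau_j\}^2\big(2h(\tau_j)+5n\big)\le7Nn .$$
Since $L\le N$, it follows that $d\le CLn$. Lemma 4(b) gives $W\ge-C_3Ln$, with $C_3$ independent of $\kappa$. Thus $(k,i)$ is accepted.

This applies to $i=J$, using a policy optimal at $T$. It also applies to every $i$ with $\tau_i\ge\tau^*$, using $\beta$. This proves the first claim and shows that $(k,i_k)$ is accepted.

*Cost.* Fix $\kappa=\max\{32C_1^2,C_3\}$ and take $i=i_k$. Then $W\ge-C_3Ln\ge-N>-\Theta$. By Lemma 4(a), the discounted value of $g_{k,i}$ under $\pi_k$ is at least $-CLn$. By (7), this value equals
$$U+(I-\gamma P_{\pi_k})^{-1}\big(P_{\pi_k}\zeta-c_k(\cdot,\pi_k(\cdot))\big).$$
The discounted sum of $c_k$ under $\pi_k$ is therefore at most $CLn$. Finally, $c_k\ge0$ and $\gamma^t\ge e^{-1}$ for $t<n$. ∎

**Proof of Lemma 8.** Let $v(z)=(I-zP_\beta)^{-1}r_\beta$ and
$$f(z)=v(z)(s)-r(s,a)-zP_{s,a}v(z).$$
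The function $f$ is analytic on the unit disc, with $|f(z)|\le3/(1-|z|)$. On $[\gamma^*,1)$ it equals the action gap, so it is nonnegative there.

Let $I=[1-\frac1\tau,\ 1-\frac1{2\tau}]$. On the circle of radius $1/(2\tau)$ about the midpoint of $I$, we have $|f|\le12\tau$. By Cauchy's estimate, the Taylor polynomial $p$ of degree $m$ at the midpoint satisfies
$$\|f-p\|_I\le12\tau\,2^{-m}\le1/N .$$
Markov's inequality for polynomials gives $\|p'\|_I\le2m^2\|p\|_I/|I|=4m^2\tau\|p\|_I$.

Since $2\tau\le T$, every point of $I$ lies within $1/(M\tau)$ of a grid point $\gamma_j\in I$. With $M=8m^2$, this gives
$$\|p\|_I\le\max_{\gamma_j\in I}|p(\gamma_j)|+\tfrac12\|p\|_I .$$
Hence $\|f\|_I\le2\max_{\gamma_j\in I}f(\gamma_j)+3/N$. ∎

**Proof of Theorem 9.** Consider first any $T'\in[1,T]$. If $\Delta_\tau(s,a)=0$ at a grid horizon $\tau$, then forcing $a$ at $s$ leaves an optimal policy available. By Corollary 5, $(s,a)$ passes at $\tau$.

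Thus some action at $s$ passes at $T'$, and $\beta(s)$ passes at every grid horizon $\tau\ge\tau^*$. By the selection rule, $\tilde\pi(s)$ passes at $T'$ and at every grid horizon $\tau\ge\tau^*$. At these horizons, (2) and the upper bound in Corollary 5 give
$$G_\tau(s,\tilde\pi(s))\le4C_2L\tau\varepsilon(\tau).$$

All policy values are $N^2$-Lipschitz in $\gamma$ on $[0,1-1/N]$. Rounding $\gamma$ up to the grid therefore changes $G$ by at most $2/N$, and it at most doubles $\tau$. Hence
$$G_\tau(s,\tilde\pi(s))\le CL\tau\varepsilon(\tau)\qquad\text{for }\tau^*\le\tau\le T'\text{ and for }\tau=T'.\tag{8}$$

Now let $T'=T$ and $\tau>T$. Let $\pi$ be optimal at $T$ in the MDP where $a=\tilde\pi(s)$ is forced at $s$. The vector $\ell=V_T-V^\pi_T\ge0$ satisfies $\ell(s')\le(1-1/T)\|\ell\|$ for $s'\ne s$, because an optimal action is available at $s'$. So $\|\ell\|=\ell(s)=G_T(s,a)$. Lemma 3(a), (8) and Lemma 6 give
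$$\frac{G_\tau(s,a)}\tau\le\frac{G_T(s,a)+\operatorname{sp}(V_T)}T\le CL\varepsilon(T)\le CL\varepsilon(\tau).$$

We conclude that $G_\tau(s,\tilde\pi(s))^2\le CL^2\tau^2\min\{\tau,H\}/N$ for all $\tau\ge\tau^*$. If $(s,\tilde\pi(s))$ were not a Blackwell pair, this would force $N\le CL^2N^*$. A larger constant in the hypothesis excludes that possibility.

For the lower bound, use the MDPs of Proposition 2 with $\tau=h$. The inferior action has $G_\tau\ge\alpha\tau/5$, so $N^*\le25h/\alpha^2=1600N$. Yet in one of the two MDPs, any algorithm fails to return a Blackwell optimal policy with probability at least $1/4$. ∎

**Proof of Corollary 10.** By (8) and $\Delta_\tau\le G_\tau$, we have $\Delta_\tau(s,\tilde\pi(s))\le CLT'\sqrt{\hat H/N}$ for $\tau^*\le\tau\le T'$ and for $\tau=T'$.

For $\tau^*\le\tau\le T'$, use the equality in Lemma 3(b). For $\tau>T'$, use its inequality with $T'$ in place of $T$. In both cases,
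$$\frac{\|V_\tau-V^{\tilde\pi}_\tau\|}\tau\le CLT'\sqrt{\hat H/N}+\frac{2\hat H}{T'} .$$
Substituting $T'=\big(N\hat H/(16\kappa L)\big)^{1/4}$ and $\hat H\le24H$ gives the claim. ∎
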